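# On nondeterminism in combinatorial filters for corridors and rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Shell showed that the smallest deterministic filter simulating a nondeterministic one can be superpolynomially larger. Their example is an abstract transition system, while their motivation is physical: two agents crossing beams in a ring. This paper examines the gap in such worlds, with $n$ regions, a known start, and beams that may share labels and do not sense direction. Call a task *exact* if the observations always determine its answer. We construct three families, with two colors and fixed alphabets, that need $2^{\Omega(n)}$ deterministic states. They use two agents with an exact task in a corridor or ring, one agent with an exact task in a tree, and one agent with an inexact task in a corridor or ring. We then prove that the three restrictions cannot be combined: for one agent with an exact task in a corridor or ring, $O(n^4)$ states always suffice.

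## I. Introduction

A robot with weak sensors is often uncertain about what has happened, and representing that uncertainty takes memory. Combinatorial filters make this cost precise. A standard illustration, due to Tovar et al. [2], has two agents moving in a ring divided by three beams. A beam reports a crossing, but not who crossed or in which direction. Transcribing the possible motions gives a nondeterministic filter, yet four deterministic states suffice to say whether the agents are together.

Zhang and Shell [1] begin from this example and ask whether the large deterministic filters that arise from small nondeterministic ones have some special structure. They show that an $N$-state filter can require more than $e^{\sqrt[3]{N}}$ deterministic states. Their construction uses one-way cycles of prime lengths, which no arrangement of such beams produces, since an agent can always step back.

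We determine how much of the physical example can be kept while still forcing a large gap. With $n$ regions and a known start, the worst-case sizes are as follows.

| Agents | Floor plan | Task | Deterministic states |
|---|---|---|---|
| **two** | corridor or ring | exact | $2^{\Omega(n)}$ (Theorem 6) |
| one | **tree** | exact | $2^{\Theta(n)}$ (Theorem 8) |
| one | corridor or ring | **inexact** | $2^{\Theta(n)}$ (Theorem 10) |
| one | corridor or ring | exact | $O(n^4)$ (Theorem 16) |

The first row keeps the ring, the two anonymous agents and the exactness of the original example. It changes the beams and the question asked. The last row shows that each lower bound needs the feature shown in bold.

Exponential gaps for unrestricted exact filters already follow from work on self-verifying automata [4]. Automata with undirected state graphs are studied in [5], and words generated by walks on labeled paths in [6]–[8]. To our knowledge, the cost of determinizing filters in the worlds above has not been established before.

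## II. The role of reversibility in minimizing combinatorial filters

Reversible motion makes lower bounds harder to obtain. One would like to store a bit by sending a hypothesis down one of two branches. But a hypothesis can walk back and take the other branch, and one string may then reach both, which destroys exactness. With two agents, an observation meant for one may also be attributed to the other.

Reversibility does not give an easy upper bound either. Consider a corridor whose beams read $\mathsf{caabbc}$, with regions $0,\dots,6$, and color only region $0$ red. This task is exact. Regions $1$ and $3$ can be confused, as can $3$ and $5$, but $1$ and $5$ cannot. Merging confusable regions therefore loses information, since the next $\mathsf c$ leads to red from $1$ and not from $5$. Such palindromes can nest and overlap, and our upper bound has to control how much history they record.

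## III. Beam worlds and their filters

We use the model of [1]. A *filter* $\mathscr F$ is a finite transition system with initial states, edges labeled by observations, and a nonempty set of colors at each state. The *belief* of a string is the set of states it reaches. A string with empty belief *crashes*. The *output* of any other string is the set of colors occurring in its belief.

A filter $\mathscr F'$ *output simulates* $\mathscr F$ if every string that does not crash on $\mathscr F$ also does not crash on $\mathscr F'$, and its output on $\mathscr F'$ is contained in its output on $\mathscr F$. A filter is *deterministic* if it has one initial state and at most one successor for each state and observation.

> **Problem: Deterministic minimization (PFDM)**
> *Input:* A filter $\mathscr F$.
> *Output:* A smallest deterministic filter that output simulates $\mathscr F$.

Write $\mathrm{dm}(\mathscr F)$ for the number of states in a solution.

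**Definition 1 (beam world).** A *world* is a finite connected undirected multigraph. Its vertices are *regions*, and its edges are *beams*, each labeled by one symbol.

- In its *one-agent filter*, states are regions, and crossing a beam in either direction produces the beam's label.
- In its *two-agent filter*, states are unordered pairs of regions, possibly equal, and each transition moves one agent across one beam.

Throughout, there is a single initial state. A *task* gives each state one color.

**Definition 2 (exact task).** A task is *exact* if every belief is monochromatic.

This is the property called *string single-output* in [3].

A *corridor* is a path and a *ring* is a cycle. We specify either by the word its beams spell. A word $X$ has positions $0,\dots,|X|$. We write $X[i,j]$ for the factor between two positions and $X^R$ for the reversal.

## IV. Background and preliminaries

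**Lemma 3.** For the filter of a world:

(a) Exactness does not depend on the initial state.

(b) Let $\Pi$ be a set of ordered pairs of distinct states, closed under moving both members along transitions with a common label. Then no belief contains both members of a pair in $\Pi$.

*Proof.* For (a), prefix each string by one leading from the new initial state to the old one. For (b), if $w$ reaches both members, then $w^R$ takes both back to the initial state. This would put a pair of equal states in $\Pi$. ∎

The next lemma is standard. Its second part follows the use of maximal sets in [4].

**Lemma 4.** (a) Suppose that any two of $K$ strings have a common continuation on which their outputs are nonempty and disjoint. Then $\mathrm{dm}(\mathscr F)\ge K$.

(b) For an exact task, $\mathrm{dm}(\mathscr F)$ is at most the number of inclusion-maximal beliefs.

*Proof.* In (a), the strings must reach distinct states of any deterministic simulator. For (b), use the maximal beliefs as states, each with its unique color. Start in one containing the initial state. On each observation, move to any maximal belief containing all successors of the current one. The current state then always contains the true belief. ∎

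## V. Size of deterministic minimizers

### A. Three exponential families

Each family stores $k\ge2$ bits in a delay line, as in the classical examples for automata [9]. The work lies in building that line from reversible motions.

**Construction 5 (two agents).** Let
$$z=\mathsf{edcba\,q\,abcde\,q},\qquad M=\mathsf{dq}\,z^{k-1}\#,$$
$$P_0=\mathsf{edcba\,a}\,M,\qquad P_1=\mathsf{edcba\,b}\,M,$$
$$H_0=\mathsf{0qbce01},\qquad H_1=\mathsf{1qace10}.$$
Take the corridor
$$P_0^R\,P_1\;\mathsf f\;H_1^R\,H_0 .$$
For a ring, join its ends by a beam with a new label $\mathsf g$. There are $24k+10$ regions.

The arms $P_0,P_1$ leave a common region, the *hub*. The arms $H_0,H_1$ leave another, the *base*. For $\beta\in\{0,1\}$, let $E_\beta$ be the state with one agent at the end of $P_\beta$ and the other at depth $6$ in $H_\beta$. Color $E_0$ red and every other state green.

**Theorem 6.** In both the corridor and the ring, and from any initial state, this task is exact and needs at least $2^k$ deterministic states.

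*Proof.* We prove the bound first. By adding a prefix, we may assume that the belief contains the state with the agents at the hub and the base. The string $R_\beta=\beta z\beta$ can be divided between the agents in three ways.

- *Wait.* From the hub, the first agent walks $\mathsf{edcba}$ and returns. From the base, the second walks $\beta\mathsf q$ and returns.
- *Launch.* The first agent walks the first eight beams of $P_\beta$, and the second walks the first six of $H_\beta$. These two words are complementary subsequences of $R_\beta$.
- *Advance.* After a launch with either bit, the first agent crosses one copy of $z$. The second, at depth $6$, crosses its adjacent $\beta$-beam and returns.

Consider the string $R_{\beta_1}\cdots R_{\beta_k}\,R_0^{\,i-1}\#$. Waiting $i-1$ times, launching, and advancing $k-1$ times gives a tracing to $E_{\beta_i}$. Once exactness is known, Lemma 4(a) therefore applies to the $2^k$ strings $R_{\beta_1}\cdots R_{\beta_k}$.

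For exactness, we first show that only $E_1$ could share a belief with $E_0$. Give each region the vector of label counts, modulo $2$, along the corridor from the hub. Give each state the sum of its two vectors. Every observation, including $\mathsf g$, changes this sum by a vector that depends only on the observation. So all states in a belief have the same sum.

Suppose a state has the sum of $E_0$. The $\mathsf f$-coordinate puts one agent in the $P$-arms and one in the $H$-arms. The $\#$-coordinate puts the first at the end of its arm. The $\mathsf0$-, $\mathsf1$- and $\mathsf q$-coordinates put the second at depth $6$. The $\mathsf a$-coordinate makes the two arm indices agree. Thus the state is $E_0$ or $E_1$.

It remains to separate these two. Consider pairs $(A,B)$, where $A$ has agents in $P_0$ and $H_0$, and $B$ has agents in $P_1$ and $H_1$. Require both first agents to lie in their copies of $M$. Let $\Pi$ consist of the pairs of the following two kinds.

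1. The first agents are at the same position of $M$, and the second agents have depths $(6,6)$, $(5,7)$ or $(7,5)$.
2. The first agents are at opposite ends of the same $\mathsf e$-beam of $M$, and the second agents have depths $(4,7)$ or $(7,4)$.

We check that $\Pi$ is closed. Consecutive letters of $M$ differ, and every $\mathsf e$ in $M$ lies between a $\mathsf q$ and a $\mathsf d$. The label $\mathsf f$ is never available to $A$, and $\mathsf g$ is never available to $B$.

In kind 1, reading $\mathsf0$ or $\mathsf1$ moves the second agents among the three listed depth pairs. If both first agents move, they cross the same beam of $M$. They cannot both leave $M$ at its beginning, where one sees $\mathsf a$ and the other $\mathsf b$. The only other possibility is that a second agent reads $\mathsf e$ from depth $5$, while the first agent of the other state reads $\mathsf e$. This gives kind 2.

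In kind 2, one first agent sees $\{\mathsf e,\mathsf q\}$ and the other sees $\{\mathsf e,\mathsf d\}$. The second agent at depth $4$ sees $\{\mathsf c,\mathsf e\}$. The one at depth $7$ sees a bit and possibly $\mathsf f$ or $\mathsf g$. So $\mathsf e$ is the only common label. If both first agents read it, the pair remains of kind 2. Otherwise it returns to kind 1.

Since $(E_0,E_1)\in\Pi$, Lemma 3(b) completes the proof. ∎

Side passages can take the place of the second agent.

**Construction 7 (a tree).** Call certain regions *rooms*. A *$y$-link* joins two rooms by a path of two $y$-beams. A *$y$-alcove* is a single $y$-beam from a room to a new leaf.

Start at a hub with alcoves $\mathsf a,\mathsf b,\mathsf c$. For each $\beta\in\{0,1\}$:

1. Join the hub to a room $v_0^\beta$ by a $\beta$-link.
2. Join rooms $v_0^\beta,\dots,v_{3k}^\beta$ in order by links labeled $\mathsf a,\mathsf b,\mathsf c,\mathsf a,\mathsf b,\mathsf c,\dots$.
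3. Give $v_{3j}^\beta$ the alcoves $\mathsf0$ and $\mathsf1$ for $0<j<k$, and give $v_{3k}^\beta$ a $\#$-alcove.

Color the leaf of the $\#$-alcove at $v_{3k}^0$ red, and all else green. The tree has $16k+6$ regions.

**Theorem 8.** This one-agent task is exact and needs at least $2^k$ deterministic states.

*Proof.* A walk between rooms spells a sequence of doubled letters. Reading $yy$ requires an incident $y$-link or $y$-alcove. The agent then either stays in its room or crosses a $y$-link.

The pairs $(v_i^0,v_j^1)$ with $|i-j|\le1$ are closed under doubled letters. For $\mathsf a,\mathsf b,\mathsf c$, the two links used have equal labels and indices differing by at most two, so they have the same index. A bit can be common to both rooms only when $i=j$ is a multiple of $3$. It is not common at $i=0$, and elsewhere it leads into alcoves. The letter $\#$ also leads into alcoves.

By reversal, as in Lemma 3(b), no string reaches both $v_{3k}^0$ and $v_{3k}^1$. The red leaf is therefore alone in every belief containing it, and the task is exact.

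Now let $R_\beta=\beta\beta\,\mathsf{aabbcc}$. On $R_{\beta_1}\cdots R_{\beta_k}R_0^{\,i-1}\#$, the agent can stay at the hub for $i-1$ rounds and then walk to the $\#$-leaf of branch $\beta_i$. Apply Lemma 4(a). ∎

The third family gives up exactness. Its gadget compares paths by their runs of repeated letters, an idea familiar from homomorphisms of oriented paths [10].

**Construction 9 (an inexact task).** For odd positive $i,j$, call $\langle i,j\rangle=\mathsf c\,\mathsf a^i\mathsf b^j\,\mathsf d$ a *slope*, leading from its *top* to its *bottom*. Take the corridor
$$\langle3,3\rangle^R\;\langle7,1\rangle\langle1,5\rangle^R\;\bigl(\langle5,1\rangle\langle1,5\rangle^R\bigr)^{2k-1},$$
or close it into a ring with a new label. It has $32k+11$ regions. Name the tops $p_0,\dots,p_{2k}$ from left to right. Start at $p_0$. Color $p_1$ red and all else green.

**Theorem 10.** This one-agent task needs at least $2^k$ deterministic states.

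*Proof.* From a top, the word $\langle i',j'\rangle$ reaches exactly the bottoms of the adjacent slopes $\langle i,j\rangle$ with $i\le i'$ and $j\le j'$. Indeed, each run of beams must be crossed before the next letter can be read, and surplus letters can be spent stepping back and forth. The same holds for reversed words read from a bottom.

This gives the following actions. A tracing dies if it is shifted outside $p_1,\dots,p_{2k}$.

| Word | From $p_0$ | From $p_j$, $j\ge1$ |
|---|---|---|
| $\omega_0=\langle5,3\rangle\langle3,5\rangle^R$ | $p_0$ | $p_{j+1}$ |
| $\omega_1=\langle7,3\rangle\langle3,5\rangle^R$ | $p_0,p_1$ | $p_{j+1}$ |
| $\lambda_+=\langle5,1\rangle\langle1,5\rangle^R$ | dies | $p_{j+1}$ |
| $\lambda_-=\langle1,5\rangle\langle5,1\rangle^R$ | dies | $p_{j-1}$ |

For each $\beta\in\{0,1\}^k$, some product of $2k$ words from $\{\omega_0,\omega_1\}$ has belief
$$\{p_0\}\cup\{p_{2i-1+\beta_i}:1\le i\le k\}.$$
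Continuing with $\lambda_+^{2k-2i}\lambda_-^{2k-2}$ leaves exactly $\{p_{1+\beta_i}\}$. Apply Lemma 4(a). ∎

The power set construction uses at most $2^n$ states for one agent. Theorems 8 and 10 are thus optimal up to the constant in the exponent.

### B. Can one agent with an exact task be expensive in a ring?

We show that it cannot. We first simplify the world, and then count maximal beliefs through the shortest strings that produce them.

A *zigzag* is a word $xx^Rx$ with $x$ nonempty. A word is *taut* if it has no zigzag factor. A ring is taut if its *line*, the bi-infinite repetition of its word, is taut. The *radius* of a word $X$ at position $t$ is the largest $r$ with $X[t,t+r]=X[t-r,t]^R$. We repeatedly use the following restatement of tautness:

$$\text{no two positions at distance } d\ge1 \text{ both have radius at least } d. \tag{1}$$

The reduction $xx^Rx\to x$ comes from work on inferring graphs from walks [6]–[8]. We need the fact that it preserves exactness.

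**Lemma 11.** The one-agent filter of an exact task on a corridor or ring with $n$ regions is output simulated by that of an exact task on a taut corridor or taut ring with at most $2n$ regions. A corridor yields a corridor with at most $n$ regions.

*Proof.* A map between exactly colored worlds that preserves beams, labels, colors and the start gives an output simulation. We construct such maps onto smaller worlds until no zigzag remains.

*Corridors.* Map $Axx^RxB$ onto $AxB$ by identifying the three copies of $x$. From the beginning of the first copy, the string $xx^Rx[0,i]$ reaches position $i$ of every copy. By Lemma 3(a), identified regions have equal colors, so $AxB$ inherits a coloring.

To see that it is exact, start both corridors at their left ends. In any world, replacing a factor $w$ of a string by $ww^Rw$ preserves every endpoint that the string could reach.

Given a tracing in $AxB$, make this replacement for each passage from one end of $x$ to the other that touches neither end in between. The new string can be traced in $Axx^RxB$ to a preimage of the original endpoint. Each passage now crosses all three copies, and the rest of the tracing uses the first or the third.

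If a string reaches $p$ and $q$ in $AxB$, do this for a tracing to $p$, and then for a tracing of the resulting string to $q$. The final string reaches preimages of both, so their colors agree.

*Rings.* A ring is exactly colored if and only if every finite stretch of its line is, because tracings lift and project. If its length is odd, first replace its word by the square of that word, repeating the colors. This changes neither the strings that can be traced nor their outputs. The length $m$ is now even, and the steps below keep it even.

Suppose the line has positions $t$ and $t+d$ violating (1). We may take $d\le m/2$. If $m\nmid d$, translate one position by a multiple of $m$. If $m\mid d$, the whole line is symmetric about $t$, and hence also about $t+m/2$.

After rotation, the ring word is therefore $v=xx^Ry$, where $x$ is a prefix of $yx$. If $y$ is empty, the ring folds onto the corridor $x$. Colors are preserved by the corridor case, and $x$ is exactly colored because it is a stretch of the line.

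Otherwise, $x$ is a prefix of $y^jx$ for every $j$. Each step
$$v^iy^jx=v^{i-1}xx^R\,y^{j+1}x\;\longrightarrow\;v^{i-1}y^{j+1}x$$
is then a corridor fold. Together these steps map $v^Nx$ onto an exactly colored $y^Nx$, for every $N$. They send the $i$th copy of $y$ to the $i$th copy of $y$, and act in the same way on every period. The map thus descends to a map onto the shorter ring $y$, with an exact coloring. ∎

Fix a taut world. Let $U$ be its word if it is a corridor, and let $U=vvv\cdots$ if it is a ring with word $v$. From now on, tracings start at position $0$ of $U$.

For each maximal belief $B$, choose a shortest string whose tracings in $U$ reach a copy of every region of $B$. Call it the *witness* of $B$. One exists: prefix a string with belief $B$ by a walk to the initial region, using a sufficiently distant copy in the case of a ring. The regions a witness reaches lie in a single belief, by the prefix argument of Lemma 3(a). By maximality they are exactly $B$, so distinct maximal beliefs have distinct witnesses.

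For a witness $W$, we use the following notation.

- $T=|W|$, and $L$ is the length of the longest common prefix of $W$ and $U$.
- $r(t)$ is the radius of $W$ at $t$, and $\rho(t)=t+r(t)$.
- A position $t<T$ is a *pivot* if $(t,\rho(t)]$ contains $T$ or a pivot. This is a recursion from right to left.
- For a pivot $\tau$, $\tau^+$ is the next pivot, or $T$ if there is none. Its *gap* is $g(\tau)=\tau^+-\tau$.

**Lemma 12.** Every witness $W$ is taut. For each pivot $\tau$,
$$g(\tau)\le r(\tau),\qquad r(\tau^+)<g(\tau)\ \text{ if }\tau^+<T, \tag{2}$$
$$\tau^+\le\max\bigl(\{L\}\cup\{\rho(\sigma):\sigma<\tau\text{ a pivot}\}\bigr). \tag{3}$$
A tracing of $W$ turns only at pivots. If it first turns at time $t$, it stays in $[t-r(t),t]$ from then on.

*Proof.* Call a maximal part of a walk without a turn a *lap*.

Suppose $xx^Rx$ is a shortest zigzag in $W$. Then $x$ is taut. It also has no nonempty prefix or suffix $yy^R$, since that would put the shorter zigzag $yy^Ry$ in $x^Rx$ or $xx^R$. Consequently no walk spelling $x$ can turn. Its shortest lap would yield such a prefix, such a suffix, or a zigzag, according as that lap is first, last, or neither.

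Since $U$ is taut, every tracing of $xx^Rx$ must then turn at one of the two joints. The two blocks meeting there cancel. Replacing $xx^Rx$ by $x$ therefore preserves every endpoint, contrary to the minimality of $W$. So $W$ is taut.

In a tracing of $W$, the second lap is no longer than the first, because the tracing starts at the end of $U$. A lap no longer than both its neighbors would give a zigzag. Hence the laps strictly shorten from the second onward. At each turn, the radius of $W$ is therefore at least the length of the next lap. Working backward from $T$, every turn is at a pivot. The laps after the first are nested, which proves the last assertion.

The first inequality in (2) follows from the definition of a pivot. The second then follows from (1).

For (3), the letters on the two sides of $\tau$ are equal. If every tracing turned at $\tau$, we could delete both letters and preserve every endpoint. So some tracing has a lap from time $\sigma<\tau$ to time $t>\tau$. As $t$ is a pivot or $T$, we have $\tau^+\le t$. If $\sigma=0$, then $t\le L$. Otherwise $\sigma$ is a pivot and $t\le\rho(\sigma)$. ∎

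By (2), the gaps strictly decrease.

**Lemma 13.** Let $G$ be the number of regions for a taut corridor, and let $G=7m$ for a taut ring of length $m$. Every witness has $L<G$, and $r(\tau)\le G$ at every pivot.

*Proof.* Let $\tau_1$ be the first pivot, if there is one. By (3), $\tau_1^+\le L$. For a corridor, $r(\tau_1)\le\tau_1<L<G$, and later pivots have smaller radii by (2).

For a ring, every radius in $U$ is less than $m$, by (1) and periodicity. Thus $g(\tau_1)<m$. All later gaps, and the radii of all later pivots, are less than $m$ as well.

We claim that $W$ has no factor $W[\tau_1,\tau_1+3m]$ of period $m$. Otherwise, $\tau=\tau_1^+$ is a pivot, and its palindrome of radius $g(\tau)$ lies in $[\tau_1,\tau_1+2m]$. Periodicity gives $r(\tau+m)\ge g(\tau)$. Let $\sigma$ be the last pivot before $\tau+m$. Then
$$0<\tau+m-\sigma\le g(\sigma)\le\min\{r(\sigma),\,r(\tau+m)\},$$
contradicting (1).

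Both $W[\tau_1,L]$ and $W[\tau_1,\rho(\tau_1)]^R$ are factors of $U$. The claim therefore gives $L<\tau_1+3m$ and $r(\tau_1)<3m$.

If there is no pivot, put $\tau_1=T=L$. In either case, suppose $\tau_1\ge4m$. By Lemma 12, every tracing goes straight to position $m$ and never returns below it. Deleting the first $m$ letters then preserves all endpoints modulo $m$, contrary to minimality. Hence $\tau_1<4m$ and $L<7m$. ∎

The next lemma says that a taut word has few large palindromes.

**Lemma 14.** In a taut word of length at most $G$, take even palindromic factors with distinct centers and radii $r_1\ge r_2\ge\dots\ge1$. Then $\sum_i r_i^2\le\frac23G^2$.

*Proof.* By (1), the first $i$ centers are more than $r_i$ apart. They are also at least $r_i$ from both ends. So $r_i\le G/(i+1)$, and $\sum_{i\ge2}i^{-2}<\frac23$. ∎

**Lemma 15.** With $G$ as in Lemma 13, there are at most $3G^4$ witnesses.

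*Proof.* Call a pivot $\tau$ a *record* if $\rho(\tau)$ exceeds the right side of (3). List the records as $s_1<\dots<s_k$. Put $\rho_0=L$ and $\rho_j=\rho(s_j)$. Then $\rho_0<\dots<\rho_k=T$. For the last equality, either $L=T$, or some tracing turns and the last pivot $\tau$ has $\rho(\tau)=T$.

Define
$$X_0=U,\qquad X_j=W[0,s_j]\,W[0,s_j]^R,\qquad h_j=\rho_{j-1}-s_j\quad(j\ge1).$$
By (3), $h_j\ge g(s_j)\ge1$. The longest common prefix of $W$ and $X_j$ has length $\rho_j$. This has three consequences.

- Since $s_j<\rho_{j-1}$, the word $X_j$ is determined by $X_{j-1}$ and $s_j$.
- Since $\rho_{j-1}<\rho_j$, the longest common prefix of $X_{j-1}$ and $X_j$ has length $\rho_{j-1}$. So $h_j$ is the radius of $X_{j-1}$ at $s_j$.
- $W=X_k[0,T]$.

Thus $s_1,\dots,s_j$ determine $X_j$ and $h_j$, and all the records together with $T$ determine $W$.

Set $h_{-1}=h_0=G$. We have
$$r(s_j)\le h_{j-1}\qquad(j\ge1). \tag{4}$$
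For $j=1$ this is Lemma 13. For $j\ge2$, (2) gives $r(s_j)<g(s_{j-1})\le h_{j-1}$.

Now fix $s_1,\dots,s_j$, where $j\ge0$, and consider the witnesses whose records begin this way. At most $h_{j-1}$ of them have no further record. Indeed, such a witness has $T=L<G$ if $j=0$, and $1\le T-s_j=r(s_j)\le h_{j-1}$ otherwise.

Each possible next record $s_{j+1}$ is the center of a palindrome of radius $h_{j+1}$ in $X_j$, with right end $\rho_j$. If $j=0$, this palindrome lies within the first $G$ letters of $U$. If $j\ge1$, then (2) gives
$$h_{j+1}<r(s_{j+1})<s_{j+1}-s_j .$$
With (4), this places the palindrome within the first $h_{j-1}$ letters of $X_j[s_j,2s_j]=W[0,s_j]^R$. In either case, all the candidates lie in one taut word of length at most $h_{j-1}$. Lemma 14 gives
$$\sum_{s_{j+1}}h_{j+1}^2\le\tfrac23h_{j-1}^2. \tag{5}$$

By (5), the number of records is bounded in terms of $G$. We may therefore prove, by downward induction on $j$, that at most $3h_{j-1}^2h_j^2$ witnesses have records beginning with $s_1,\dots,s_j$. Their number is at most
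$$h_{j-1}+\sum_{s_{j+1}}3h_j^2h_{j+1}^2\;\le\; h_{j-1}+2h_{j-1}^2h_j^2\;\le\;3h_{j-1}^2h_j^2 .$$
Taking $j=0$ proves the lemma. ∎

**Theorem 16.** Let $\mathscr F$ be the one-agent filter of an exact task on $n$ regions, with a known start, any alphabet and any number of colors. Then $\mathrm{dm}(\mathscr F)\le3n^4$ for a corridor, and $\mathrm{dm}(\mathscr F)=O(n^4)$ for a ring.

*Proof.* Pass to a taut world by Lemma 11. Then combine Lemmas 4(b), 13 and 15. ∎

The decision version of PFDM, which asks whether $\mathrm{dm}(\mathscr F)$ is at most a given number, is PSPACE-hard in general [1].

**Corollary 17.** For the filters of Theorem 16, the decision version of PFDM is in NP.

*Proof.* By Theorem 16, it suffices to guess a deterministic filter of polynomial size, with one color per state. Explore its product with $\mathscr F$. Since the task is exact, output simulation holds precisely when, at every reachable pair, the colors agree and the guessed filter can read every observation that $\mathscr F$ can. ∎

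## VI. A comparison between automata and filters on corridors

The corresponding polynomial bound fails for automata. Regard the corridor of Construction 9 as an automaton in which every state accepts. After the continuation used in Theorem 10, one more $\lambda_-$ crashes exactly when $\beta_i=0$. A deterministic automaton for this language therefore needs $2^k$ states.

The same corridor, given a single color, is an exact task with exponentially many beliefs. So Theorem 16 does not say that the power set construction is small. It depends on a freedom that Zhang and Shell identify as separating filters from automata: a simulator may do anything on a string that crashes. We use this freedom when we fold the world, and again when we enlarge a belief to a maximal one. Exactness guarantees that neither step changes a required output.

## VII. Conclusion

The superpolynomial gap of [1] can be made exponential in the number of regions using only direction-blind beams and a known start. Starting from one agent with an exact task in a corridor or ring, it is enough to add a second agent, to allow a branching floor plan, or to drop exactness. With none of these changes the gap is polynomial.

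We do not know whether the exponent $4$ is optimal, or whether a polynomial bound holds for one agent with an exact task in trees with a fixed number of leaves. For two agents with an exact task in a ring, the worst case lies between $2^{\Omega(n)}$ and $2^{O(n^2)}$.

## References

[1] Y. Zhang and D. A. Shell, "On nondeterminism in combinatorial filters," arXiv:2107.07111, 2021.

[2] B. Tovar, F. Cohen, L. Bobadilla, J. Czarnowski, and S. M. LaValle, "Combinatorial filters: Sensor beams, obstacles, and possible paths," *ACM Transactions on Sensor Networks*, vol. 10, 2014.

[3] Y. Zhang and D. A. Shell, "Nondeterminism subject to output commitment in combinatorial filters," arXiv:2204.00184, 2022.

[4] G. Jirásková and G. Pighizzini, "Optimal simulation of self-verifying automata by deterministic automata," *Information and Computation*, vol. 209, 2011.

[5] M. Kutrib, A. Malcher, and C. Schneider, "Finite automata with undirected state graphs," *Acta Informatica*, vol. 59, 2022.

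[6] J. A. Aslam and R. L. Rivest, "Inferring graphs from walks," in *Proc. Workshop on Computational Learning Theory*, 1990.

[7] V. Raghavan, "Bounded degree graph inference from walks," *Journal of Computer and System Sciences*, vol. 49, 1994.

[8] I. Pratt-Hartmann, "Walking on words," in *Proc. Symposium on Combinatorial Pattern Matching*, 2024.

[9] A. R. Meyer and M. J. Fischer, "Economy of description by automata, grammars, and formal systems," in *Proc. Symposium on Switching and Automata Theory*, 1971.

[10] J. Hubička and J. Nešetřil, "Finite paths are universal," *Order*, vol. 22, 2005.
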